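# Convex Coradiant Sets whose Greatest Cogauge Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly shady set $C$ in a Euclidean space has a greatest continuous concave cogauge, and a cruder one obtained by truncating its reverse polar. They differ at most by the factor $d/r$, where $d$ is the distance from the origin to $C$ and $r$ is the largest radius of a ball around the origin in the outer kernel. We show that, in the worst case, no cogauge with a semidefinite representation does better. For every $\kappa>1$ we construct a semidefinitely representable set in $\mathbb R^{15}$, with $d/r=\kappa$, for which every representable cogauge loses at least the factor $\kappa$, whatever the size of its representation. An analogous sharp bound holds for the least sublinear gauge of a convex neighbourhood of the origin. For a family of polyhedra, every fixed improvement of the factor requires superpolynomial size.

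*Keywords:* Coradiant sets, cogauge, outer kernel, reverse polar, semidefinite representation, sums of squares

*2020 Mathematics Subject Classification:* 52A27, 52A41, 90C22, 14P10

## 1. Introduction

A closed convex set $C$ is coradiant if it excludes the origin and is stable under multiplication by scalars $t\ge1$. Such a set can be written as $[F\ge1]$ with $F$ positively homogeneous, and $F$ is then called a cogauge of $C$. The classical choices are the concave gauge of Barbara and Crouzeix [1] and the Minkowski cogauge studied by Rubinov [15].

Zaffaroni [18] proved that a continuous superlinear cogauge exists exactly when the origin is interior to the outer kernel $\operatorname{oker}C$, and called these sets *strongly shady*. Two cogauges appear in that paper. The first, which we denote by $\tau_C$, comes from intersecting the reverse polar $C^\oplus$ with a ball, and serves only to prove existence. The second is the greatest one, $\gamma_C$, whose support set is
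$$\partial\gamma_C=C^\oplus\cap(\operatorname{oker}C)^\circ .\tag{1}$$
For a translated cone, [18] evaluates (1) by the calculus of polar sets. The radiant counterpart of $\gamma_C$ is the least sublinear gauge, studied by Basu, Cornuéjols and Zambelli [2] and by Zaffaroni [19]. It is the natural choice for generating cutting planes [7].

We ask how much of the gain from $\tau_C$ to $\gamma_C$ can be obtained by such a calculus in general. Starting from polyhedra and Euclidean balls, finitely many intersections, sums, linear images, closures, polars, and convex or conic hulls always produce a set with a semidefinite representation (see [13]). We therefore look for good cogauges whose hypograph has such a representation.

The answer is that, in the worst case, none of the gain can be obtained. In Section 3 we observe that $\tau_C$ is within a factor $\operatorname{cond}C=d/r$ of $\gamma_C$. Our main result, Theorem 5.3, gives for every $\kappa>1$ and in every dimension $N\ge15$ a representable set $C$ with $\operatorname{cond}C=\kappa$, for which no representable cogauge achieves a smaller factor. This set is the intersection of two translated cones. Section 6 proves the corresponding statement for least gauges, and a lower bound on size for polyhedra.

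The closest earlier result is Scheiderer's theorem [17] that some convex semialgebraic sets have no semidefinite representation. Fawzi [8] gave an elementary proof, and Bodirsky, Kummer and Thom [6] found further examples. These theorems exclude exact representations and do not by themselves exclude any factor: a convex body around the origin is within $1+\varepsilon$ of a polytope. Lower bounds which do involve a factor, such as those of Lee, Raghavendra and Steurer [12] and of Kothari and Lin [11], limit the size of the representation and let the dimension grow. In Theorem 5.3 the dimension is fixed, the size is unrestricted, and the best factor is finite and determined exactly. As a by-product we obtain a convex semialgebraic function, from a compact representable set to $[0,1]$, which no representable function approximates uniformly better than the constant $1/2$.

The obstruction, developed in Section 4, rests on the rescaling of sums of squares used in [17, 8]. We carry it out at boundary points of the domain, where the functions being squared may be singular. This allows us to tie the scale to the distance from a hyperplane. A single convex quadratic inequality in the definition of $C$ then controls all scales at once.

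Throughout, $X$ is a finite dimensional Euclidean space with dual $X'$, and $B_r$ is the closed ball of radius $r$ around the origin in either space. For $A\subseteq X$, the sets $A^\circ$, $A^\oplus$ and $A^+$ consist of the $\ell\in X'$ satisfying on $A$, respectively, $\ell\le1$, $\ell\ge1$ and $\ell\ge0$. The same notation applies to subsets of $X'$. We put $\operatorname{shw}A=\{ta:a\in A,\ t\ge1\}$. For $D\subseteq X'$ we write $i_D(x)=\inf_{\ell\in D}\ell(x)$ and $\sigma_D(x)=\sup_{\ell\in D}\ell(x)$. The support set of a superlinear function $F$ is $\partial F=\{\ell:\ell\ge F\}$. Standard facts on semialgebraic sets and functions can be found in [5].

## 2. Preliminaries on cogauges and representations

**Definition 2.1.** The *outer kernel* of $A\subseteq X$ is
$$\operatorname{oker}A=\{z\in X: z+t(x-z)\in A,\ \forall x\in A,\ \forall t\ge1\}.$$
A nonempty closed convex coradiant set $C$ is *strongly shady* if $0\in\operatorname{int}\operatorname{oker}C$.

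Note that $\operatorname{oker}(A+x)=x+\operatorname{oker}A$. From now on, a *cogauge* of $C$ is a superlinear function $F:X\to\mathbb R$, necessarily continuous, with $C=[F\ge1]$. We collect what we need from Theorems 3.6, 4.1 and 4.4–4.7 of [18]. Part (b) is contained in the proof of the first of them.

**Theorem 2.2 ([18]).** *Let $C$ be strongly shady.*

(a) *A finite superlinear function $F$ is a cogauge of $C$ if and only if $\operatorname{shw}\partial F=C^\oplus$.*

(b) *If $r>0$ and $B_r\subseteq\operatorname{oker}C$, then $\operatorname{shw}(C^\oplus\cap B_{1/r})=C^\oplus$.*

(c) *There is a greatest cogauge $\gamma_C$. It satisfies (1), and $\operatorname{oker}C=\{z:\gamma_C(-z)\ge-1\}$.*

By (a), all cogauges agree and are nonnegative on $\overline K=\operatorname{cl}\operatorname{cone}C$, and all are negative outside $\overline K$.

**Definition 2.3.** A set $Q\subseteq X$ has a *representation of size $m$* if
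$$Q=\{x:\ \exists u\in\mathbb R^k,\ (x,u)\in L,\ M(x,u)\succeq0\},$$
where $L$ is an affine subspace of $X\times\mathbb R^k$ and $M$ is an affine map into the symmetric matrices of order $m$. It is *representable* if this holds for some $m$. A representation of a concave (convex) function is a representation of its hypograph (epigraph).

Representable sets are also known as spectrahedral shadows. Their class is stable under finite intersections and under affine images and preimages. It includes the sets defined by a convex quadratic or a second order cone inequality. The next two lemmas are standard (see [9, 8, 17]), and we prove them in the form we use.

**Lemma 2.4.** *Let $Q\neq\emptyset$ have a representation of size $m$. Then it has a representation $(L,M)$ of size at most $m+1$ with the following property: an affine function $h$ is nonnegative on $Q$ if and only if, for some $Y\succeq0$,*
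$$h(x)=\operatorname{tr}(YM(x,u)),\qquad\forall(x,u)\in L.\tag{2}$$
*In particular $Q^\circ$, $Q^\oplus$, $Q^+$, $i_Q$ and $\sigma_Q$ have representations of size at most $m+1$.*

**Proof.** Replace $L$ by the affine hull of $\Omega=\{\omega\in L:M(\omega)\succeq0\}$, and take $\omega_0$ in the relative interior of $\Omega$. The kernel of $M(\omega_0)$ lies in that of $M(\omega)$ for every $\omega\in\Omega$, hence for every $\omega\in L$. Restricting all matrices to the orthogonal complement of this kernel, we may assume $M(\omega_0)\succ0$. By conic duality [3], a function $h$ nonnegative on $Q$ then equals $\operatorname{tr}(YM)+\mu$ on $L$, with $Y\succeq0$ and $\mu\ge0$. Appending a diagonal entry $1$ to $M$ gives (2). The converse is clear.

Condition (2) is a linear system in $(h,Y)$. So the cone of affine functions nonnegative on $Q$ has a representation of size at most $m+1$. The three polar sets, $\operatorname{hyp}i_Q$ and $\operatorname{epi}\sigma_Q$ are affine preimages of this cone. □

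**Lemma 2.5.** *Let $X$ be a space of polynomials on $\mathbb R^n$ and let $U\subseteq\mathbb R^n$ be semialgebraic. Suppose that $\emptyset\ne Q\subseteq X$ has a representation of size $m$ and that its elements are nonnegative on $U$. Then there are semialgebraic maps $A$ on $Q$ and $B$ on $U$, with values in the square matrices of some order at most $m+1$, such that*
$$q(y)=\|A(q)B(y)\|^2,\qquad\forall q\in Q,\ \forall y\in U,$$
*where the norm is the Frobenius norm.*

**Proof.** Take $(L,M)$ from Lemma 2.4. By semialgebraic choice, select $u(q)$ with $(q,u(q))\in L$ and $M(q,u(q))\succeq0$. Likewise select $Y(y)\succeq0$ satisfying (2) for the function $h(q)=q(y)$. Put $A(q)=M(q,u(q))^{1/2}$ and $B(y)=Y(y)^{1/2}$. □

## 3. The truncated cogauge

Two cogauges of $C$ can differ only where both are negative, and there we compare them by their ratio.

**Definition 3.1.** Let $C$ be strongly shady. The *distortion* of a cogauge $F$ is
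$$\operatorname{dis}F=\sup_{x\notin\overline K}\frac{F(x)}{\gamma_C(x)}\in[1,+\infty].$$
Put $d(C)=\operatorname{dist}(0,C)$ and $r(C)=\max\{r:B_r\subseteq\operatorname{oker}C\}$. The *condition number* and the *truncated cogauge* of $C$ are
$$\operatorname{cond}C=\frac{d(C)}{r(C)},\qquad \tau_C(x)=\min\{\ell(x):\ell\in C^\oplus\cap B_{1/r(C)}\}.$$

For $c\in C$ and $\lambda>1$ we have $\lambda c\notin\operatorname{oker}C$, since $0\notin C$. Hence $\operatorname{cond}C\ge1$.

The distortion has a geometric meaning. Let $O_F=\{z:F(-z)\ge-1\}$. By Theorem 2.2(c) and homogeneity,
$$\operatorname{dis}F\le\rho\quad\Longrightarrow\quad O_F\subseteq\operatorname{oker}C\subseteq\rho\,O_F.\tag{3}$$
A representation of $F$ gives one of $O_F$ of the same size.

**Proposition 3.2.** *If $C$ is strongly shady, then $\tau_C$ is a cogauge of $C$ and $\operatorname{dis}\tau_C\le\operatorname{cond}C$. If $C$ has a representation of size $m$, then $\tau_C$ has one of size at most $m+\dim X+3$.*

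**Proof.** By Theorem 2.2(a) and (b), $\tau_C$ is a cogauge. By (a) again, every $\ell\in\partial\tau_C$ equals $t\ell'$ with $t\ge1$ and $\ell'\in\partial\gamma_C\subseteq C^\oplus$. Since $\|\ell'\|\ge1/d(C)$ and $\|\ell\|\le1/r(C)$, we have $t\le\operatorname{cond}C$. For $x\notin\overline K$ this gives
$$\ell(x)\ge t\gamma_C(x)\ge(\operatorname{cond}C)\,\gamma_C(x).$$
The last assertion follows by applying Lemma 2.4 twice, as a ball has a representation of size $\dim X+1$. □

In low dimension one can do much better. Let $\dim X\le3$ and let $C$ be semialgebraic. The unit generators of the extreme rays of the pointed cone $\overline K^{\,+}$ form a semialgebraic set $E$ of dimension at most one. The identity $\operatorname{oker}C=\bigcap_{c\in C}(c-\overline K)$ of [18, Theorem 4.4] shows that $\operatorname{oker}C$ is the polar of $\{\ell/i_C(\ell):\ell\in E\}$. The closed convex hull of a semialgebraic set of dimension at most one is representable [16]. So, by (1), $\gamma_C$ itself is representable.

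## 4. An obstruction from sums of squares

For $y\in\mathbb R^4$ let $s(y)=y_1+y_2+y_3+y_4$, and put $H_0=[s=0]$ and $H_1=[s=1]$. Consider the quartic
$$p(w)=\sum_{i=1}^4(w_i^2-1)^2+(s(w)-1)^2 .$$
It has no zero, because a sum of four signs is even. Sums of squares cannot detect this, which is an instance of Grigoriev's knapsack bound [10]. The proof below uses the relation among the values of a quadratic at the vertices of a cube, as in Blekherman [4].

**Lemma 4.1.** *For no $\varepsilon>0$ is the restriction of $p-\varepsilon$ to $H_1$ a sum of squares of polynomials.*

**Proof.** Use $w_1,w_2,w_3$ as coordinates on $H_1$, and suppose $p-\varepsilon=\|G\|^2$ for a vector $G$ of polynomials. Leading forms cannot cancel, so $\deg G\le2$ and
$$\sum_{w\in\{-1,1\}^3}w_1w_2w_3\,G(w)=0.\tag{4}$$
At $(-1,-1,-1)$ the value of $p$ is $225$. At the other vertices it is $9$ four times and $1$ three times. Thus $\varepsilon\le1$. Put $\lambda=(1-\varepsilon/225)^{1/2}$. Then $\|G\|=15\lambda$ at the first vertex, and $\|G\|<\lambda\sqrt p$ at each of the others. By (4), $15\lambda<(4\cdot3+3\cdot1)\lambda$, which is absurd. □

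Fix $R>0$ and consider the open half ball
$$U=\{y\in\mathbb R^4:|y|<R,\ s(y)>0\}.$$
We need to expand a semialgebraic function at points of the flat part of its boundary. This is a case of the Puiseux theorem with parameters (see Pawłucki [14]), and we include a proof.

**Lemma 4.2.** *Let $f:U\to\mathbb R$ be semialgebraic. For every $x_0\in H_0$ with $|x_0|<R$, outside a proper algebraic subset of $H_0$, there are integers $k\ge1$, $l\geq0$ and real polynomials $f_j$ on $H_1$ such that*
$$f(x_0+\theta^kw)=\sum_{j\ge-l}f_j(w)\,\theta^j$$
*for each $w\in H_1$ and all sufficiently small $\theta>0$ (depending on $w$).*

**Proof.** Let $e=(1,1,1,1)/4$ and write $y=x+te$ with $x\in H_0$, so that $t=s(y)$. There is a nonzero squarefree polynomial $P(x,t,\xi)$, of some degree $n\ge1$ in $\xi$, vanishing on the graph of $f$. There is also a nonzero polynomial outside whose zero set $f$ is continuous. Let $\Delta(x,t)$ be the product of the latter with the leading coefficient and the discriminant of $P$ with respect to $\xi$. Write $\Delta=t^h\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$, and assume $\Delta_1(x_0,0)\ne0$.

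Choose a small complex polydisc $D\times D'$ centered at $(x_0,0)$, on whose closure $\Delta_1$ has no zero. The roots of $P$ form an unramified covering of degree $n$ of $D\times(D'\setminus\{0\})$, and they are $O(|t|^{-h})$. The base has fundamental group $\mathbb Z$. So the substitution $t=\theta^k$, with $k=n!$, turns the roots into single valued holomorphic functions. After multiplication by $\theta^l$, with $l=hk$, they are bounded and extend holomorphically to $\theta=0$.

The real points with $\theta>0$ form a connected set. There $f(x+\theta^ke)$ is continuous and the roots are distinct, so it agrees with one of them. Hence
$$f(x+\theta^ke)=\theta^{-l}\Phi(x,\theta),$$
with $\Phi$ real analytic near $(x_0,0)$. Now substitute $x=x_0+\theta^k(w-e)$ in the Taylor series of $\Phi$. Each power of $\theta$ receives finitely many terms, and they are polynomials in $w$. □

For the rest of this section and in the next, $X$ is the $15$-dimensional space of polynomials on $\mathbb R^4$ with orthonormal basis
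$$\mathbf 1,\qquad y_i,\ y_i^2,\ y_i^3\quad(1\le i\le4),\qquad y_1^4+y_2^4+y_3^4+y_4^4,\qquad s^2 .$$
For $x\in H_0$ and $t>0$, it contains
$$p_{x,t}(y)=p\Big(\frac{y-x}{t}\Big)=\sum_{i=1}^4\Big(\frac{(y_i-x_i)^2}{t^2}-1\Big)^2+\Big(\frac{s(y)}t-1\Big)^2 .$$
These polynomials have a common positive lower bound. The next result says that no representable set can certify such a bound for all of them.

**Proposition 4.3.** *Let $Q\subseteq X$ be a representable set whose elements are nonnegative on $U$. Let $b\in X$ and $\beta>0$ satisfy*
$$b+\beta p_{x,t}\in Q,\qquad\forall x\in H_0,\ \forall t>0 .$$
*Then $b(0)\ge0$.*

**Proof.** Take $A$ and $B$ from Lemma 2.5, and a point $x_0$ at which Lemma 4.2 applies to all entries of $B$. The entries of $A(b+\beta p_{x_0,t})$ are semialgebraic functions of $t>0$. They therefore have convergent Puiseux expansions at $0$, with finitely many negative exponents. Choosing a common exponent $k$, we obtain
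$$G(w,\theta):=A(b+\beta p_{x_0,\theta^k})\,B(x_0+\theta^kw)=\sum_{j\ge j_0}G_j(w)\,\theta^j$$
for each $w\in H_1$ and small $\theta>0$. Here $j_0\le 0$ and the $G_j$ are matrices of polynomials. On the other hand,
$$\|G(w,\theta)\|^2=b(x_0+\theta^kw)+\beta p(w).$$
For fixed $w$ the right side is bounded as $\theta\to0$. This forces $G_j(w)=0$ for $j<0$, and in the limit
$$\|G_0(w)\|^2=b(x_0)+\beta p(w),\qquad\forall w\in H_1 .$$
Lemma 4.1 gives $b(x_0)\ge0$. Admissible points $x_0$ exist arbitrarily close to $0$, so $b(0)\ge0$. □

## 5. The best representable cogauge

Fix $\kappa>1$ and let $a\in X$ be the polynomial $a(y)=1+|y|^2$. Let $\Sigma$ be the cone of those elements of $X$ which are sums of squares of polynomials. It is representable by means of Gram matrices. Define
$$S=\{\ell\in\Sigma^+:\ \ell(\mathbf 1)=1,\ \ \|\ell\|\le\ell(a)\le\kappa\}.$$
The elements of $S$ behave like expectations. In particular their variances
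$$v_i(\ell)=\ell(y_i^2)-\ell(y_i)^2=\ell\big((y_i-\ell(y_i))^2\big)$$
are nonnegative. Put $v=v_1+\dots+v_4$, which is a concave quadratic function of $\ell$, and
$$W=\{\ell\in S:\ \ell(s)^2\le4v(\ell)\}.$$
Both $S$ and $W$ are compact, convex and representable.

The evaluation $\delta_y$ at a point $y$ satisfies $\|\delta_y\|^2=1+|y|^2+O(|y|^4)$, while $a(y)^2\ge1+2|y|^2$. We may therefore choose the radius $R$ of $U$ so that $\delta_y\in S$ whenever $|y|<R$. Since $v(\delta_y)=0$, we have
$$\delta_0\in W,\qquad \delta_u\in S\setminus W\quad\forall u\in U .$$

Our example is
$$C=(a+S^+)\cap(\kappa\mathbf 1+W^+).\tag{5}$$
Thus $c\in C$ means that $\ell(c)\ge\ell(a)$ for all $\ell\in S$ and $\ell(c)\ge\kappa$ for all $\ell\in W$. On $S$ we have $\ell(a)\ge\|\ell\|\ge\ell(\mathbf 1)=1$. Hence $C$ is closed, convex and coradiant. It contains $\kappa\mathbf 1$, and it is representable by Lemma 2.4.

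The set $W$ is designed to contain every element of $S$ for which the parity argument fails, at whatever scale.

**Lemma 5.1.** *For all $x\in H_0$ and $t>0$, we have $\ell(p_{x,t})\ge0$ on $S$ and $\ell(p_{x,t})\ge1/100$ on $S\setminus W$.*

**Proof.** Let $\ell\in S$. Put $w_i=(y_i-x_i)/t$ and
$$\mu_i=\ell(w_i),\qquad\nu_i=\ell(w_i^2)=\mu_i^2+\frac{v_i(\ell)}{t^2},\qquad\mu=\sum_i\mu_i=\frac{\ell(s)}t .$$
The polynomial $q=\sum_i(w_i^2-\nu_i)^2+(s/t-\mu)^2$ belongs to $\Sigma$. Therefore
$$\ell(p_{x,t})\ge\ell(p_{x,t}-q)=\sum_i(\nu_i-1)^2+(\mu-1)^2\ge0 .$$

Suppose that $\ell\notin W$ and $\ell(p_{x,t})<1/100$. Then $|\nu_i-1|<1/10$ and $|\mu-1|<1/10$, and consequently $v(\ell)/t^2<\mu^2/4<1/3$. Choose $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i\mu_i\ge0$. We have
$$|\mu_i-\varepsilon_i|\le|\mu_i^2-1|<\frac1{10}+\frac{v_i(\ell)}{t^2}.$$
Summing gives $|1-\sum_i\varepsilon_i|<\frac1{10}+\frac4{10}+\frac13<1$. This is impossible, as $\sum_i\varepsilon_i$ is even. □

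**Lemma 5.2.** *Let $C$ be the set (5) and let $z\in X$.*

(a) *If $\ell(z)\le\kappa$ on $W$ and $\ell(z)\le\ell(a)$ on $S\setminus W$, then $z\in\operatorname{oker}C$.*

(b) *If $z\in\operatorname{oker}C$, then $z(u)\le a(u)$ for all $u\in U$.*

**Proof.** (a) For $c\in C$ the assumptions give $c-z\in S^+\subseteq W^+$. Hence $c+(t-1)(c-z)\in C$ for all $t\ge1$.

(b) Fix $u\in U$ and let $q(y)=|y-u|^2$. For $\ell\in S$,
$$\ell(q)=v(\ell)+\sum_i(\ell(y_i)-u_i)^2\ge0 .$$
Equality implies $v(\ell)=0$ and $\ell(s)=s(u)>0$, so that $\ell\notin W$. By compactness, $\ell(q)$ has a positive minimum on $W$. Thus $c=a+\lambda q\in C$ for large $\lambda$, and then $2c-z\in C$. Applying $\delta_u\in S$, we get $2a(u)-z(u)\ge a(u)$. □

Put $\beta=100(\kappa-1)$. By Lemma 5.1, the functionals in $W$ are at most $\kappa$ on $\kappa\mathbf 1-\beta p_{x,t}$, and those in $S\setminus W$ are at most $1$ on it. So Lemma 5.2(a) yields
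$$\kappa\mathbf 1-\beta p_{x,t}\in\operatorname{oker}C,\qquad\forall x\in H_0,\ \forall t>0.\tag{6}$$
We can now prove the main result.

**Theorem 5.3.** *For every $\kappa>1$ and every $N\ge15$ there is a representable strongly shady set $C\subseteq\mathbb R^N$ with $\operatorname{cond}C=\kappa$ and the following properties.*

(a) *If $O$ is representable, $\rho>0$ and $O\subseteq\operatorname{oker}C\subseteq\rho\,O$, then $\rho\ge\kappa$.*

(b) *Every representable cogauge of $C$ has distortion at least $\kappa$, and $\tau_C$ attains this value.*

**Proof.** Let first $N=15$ and take the set (5). For $\|z\|\le1$ and $\ell\in S$ we have $\ell(z)\le\|\ell\|\le\ell(a)\le\kappa$. By Lemma 5.2(a), $B_1\subseteq\operatorname{oker}C$, so $C$ is strongly shady.

If $r\mathbf 1\in\operatorname{oker}C$, Lemma 5.2(b) gives $r\le\inf_Ua=1$. Hence $r(C)=1$. Every $c\in C$ satisfies $\|c\|\ge\delta_0(c)\ge\kappa$, with equality for $c=\kappa\mathbf 1$. Hence $d(C)=\kappa$ and $\operatorname{cond}C=\kappa$.

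Let $O$ be as in (a). The set $Q=a-O$ is representable, and its elements are nonnegative on $U$ by Lemma 5.2(b). By (6) it contains
$$\Big(a-\frac\kappa\rho\mathbf 1\Big)+\frac\beta\rho\,p_{x,t},\qquad\forall x\in H_0,\ \forall t>0 .$$
Proposition 4.3 gives $1-\kappa/\rho\ge0$, which proves (a).

For $N>15$ take $C\times\mathbb R^{N-15}$. Its outer kernel is $(\operatorname{oker}C)\times\mathbb R^{N-15}$, the numbers $d$ and $r$ are unchanged, and (a) follows by intersecting with $X\times\{0\}$.

In either case (b) follows from (a), (3) and Proposition 3.2. □

Both sets intersected in (5) have the form $x+K$, with $K$ a closed convex cone and $x\in\operatorname{int}K$. For such a set the greatest cogauge has support set $\{\ell\in K^+:\ell(x)=1\}$ [18, Section 4], and so it is representable whenever $K$ is. A single intersection thus takes us from distortion $1$ to the largest value allowed by Proposition 3.2.

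Theorem 5.3 concerns relative error. Like any finite superlinear function, $\gamma_C$ is a uniform limit of polyhedral functions on the unit ball. In the dual space, however, the obstruction also gives a bound on absolute error.

**Corollary 5.4.** *There is a lower semicontinuous convex semialgebraic function $g:S\to[0,1]$, on the compact representable set $S$, such that*
$$\sup_S|g-h|\ge1/2$$
*for every representable convex function $h:S\to\mathbb R$.*

**Proof.** Let $g(\ell)$ be the supremum of $0$ and of the numbers $1-100\,\ell(p_{x,t})$, for $x\in H_0$ and $t>0$. This function is convex, lower semicontinuous and semialgebraic. By Lemma 5.1 it takes values in $[0,1]$ and vanishes on $S\setminus W$.

Suppose $|g-h|\le\varepsilon$ on $S$. The representable set $T=\{\ell\in S:h(\ell)\le\varepsilon\}$ contains $\delta_u$ for all $u\in U$, and $g\le2\varepsilon$ on $T$. So $Q=T^+$ consists of polynomials nonnegative on $U$, and it contains all $(2\varepsilon-1)\mathbf 1+100\,p_{x,t}$. Proposition 4.3 gives $2\varepsilon\ge1$. □

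We do not know the least dimension in which Theorem 5.3 holds. By the discussion closing Section 3, it lies between $4$ and $15$.

## 6. Radiant sets and polyhedra

Let $V\ne X$ be a closed convex neighbourhood of the origin in a Euclidean space $X$. A *gauge* of $V$ is a sublinear function $G:X\to\mathbb R$ with $V=[G\le1]$. By [2], the least gauge is $\eta_V=\sigma_{\hat V}$, where
$$\hat V=\{\ell\in V^\circ:\ \ell(x)=1\text{ for some }x\in V\}.$$

Assume that $\operatorname{oker}V\ne\emptyset$, which is the case studied in [19]. If $z\in\operatorname{oker}V$, then $2x-z\in V$ for all $x\in V$, whence
$$\ell(z)\ge\sigma_V(\ell),\qquad\forall\ell\in V^\circ.\tag{7}$$
In particular $\eta_V(-z)\le-1$. Conversely, this inequality gives $\eta_V(tx-(t-1)z)\le1$ for $x\in V$ and $t\ge1$. Thus
$$\operatorname{oker}V=\{z:\eta_V(-z)\le-1\}.\tag{8}$$
Put $\operatorname{cond}V=\operatorname{dist}(0,\operatorname{oker}V)/r$, where $B_r$ is the largest ball around the origin in $V$. We say that a gauge $G$ is *within the factor $\rho\geq1$* of $\eta_V$ if $\rho\,G(x)\le\eta_V(x)$ whenever $\eta_V(x)<0$.

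**Theorem 6.1.** *Every representable set $V$ as above has a representable gauge within the factor $\operatorname{cond}V$ of $\eta_V$. For every $\kappa>1$ there is such a set in $\mathbb R^{15}$, with $\operatorname{cond}V=\kappa$, for which no representable gauge is within a smaller factor.*

**Proof.** Let $z_0$ be the point of $\operatorname{oker}V$ nearest to the origin, and let $D=\{\ell\in V^\circ:\ell(z_0)\ge1\}$. Since $\hat V\subseteq D\subseteq V^\circ$, the representable function $\sigma_D$ is a gauge. If $\eta_V(x)=-1$ and $\ell\in D$, then (8) and (7) give
$$\ell(-x)\ge\sigma_V(\ell)\ge r\|\ell\|\ge r/\|z_0\|=1/\operatorname{cond}V.$$
By homogeneity, this proves the first assertion.

For the second, let $V=C-c_0$, where $C$ is the set (5) and $c_0=a+\kappa\mathbf 1$. If $\|x\|\le1$, then $x+a\in S^+$, so $x+c_0\in\kappa\mathbf 1+S^+\subseteq C$. Hence $B_1\subseteq V$. By Lemma 5.2(a) we have $a\in\operatorname{oker}C$, that is, $-\kappa\mathbf 1\in\operatorname{oker}V$. Therefore $\operatorname{cond}V\le\kappa$.

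Let $G$ be a representable gauge within the factor $\rho$, and put $Q=[G\le-1]-\kappa\mathbf 1$. If $G(q)\le-1$, then $\eta_V(q)\le-1$, and (8) gives $c_0-q\in\operatorname{oker}C$. By Lemma 5.2(b), $q-\kappa\mathbf 1$ is nonnegative on $U$.

On the other hand, (6) and (8) give $\eta_V(a+\beta p_{x,t})\le-1$. So $Q$ contains all the polynomials $(\rho a-\kappa\mathbf 1)+\rho\beta p_{x,t}$, and Proposition 4.3 yields $\rho\ge\kappa$. Together with the first assertion, this also shows that $\operatorname{cond}V=\kappa$. □

We return to coradiant sets. The greatest cogauge of a strongly shady polyhedron is polyhedral, so for polyhedra only the size of a representation can be an obstacle. The threshold turns out to be the same. This last result is a reduction to the following theorem.

A 3-SAT instance is a list of disjunctions, each involving three distinct variables or their negations. Its *value* is the function on $\{0,1\}^n$ which gives the fraction of satisfied clauses.

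**Theorem 6.2 ([12, Theorem 1.5]).** *There is $\alpha_0>0$ such that the following holds for large $n$. For every space $E$ of real functions on $\{0,1\}^n$ with $\dim E\le n^{\alpha_0\log n/\log\log n}$, there is a 3-SAT instance whose value $f$ satisfies $f\le9/10$, while $\lambda-f$ is not a sum of squares of elements of $E$ for any $\lambda<1$.*

**Theorem 6.3.** *Let $\kappa>1$. For all large $n$ there is a strongly shady polyhedron $C_n$, in dimension $O(n^3)$, such that:*

(a) *$\operatorname{cond}C_n\le\kappa$, and both $C_n$ and $\tau_{C_n}$ have representations of size $O(n^6)$;*

(b) *every representation of a cogauge of $C_n$ with distortion less than $\kappa(1+1/n)^{-1/2}$ has size at least $n^{\alpha\log n/\log\log n}$, where $\alpha>0$ is an absolute constant.*

**Proof.** 1. Let $J$ be the set of all $8\binom n3$ clauses. Associate with each assignment its vector of truth values in $\{0,1\}^J$, and let $Z$ be the set of these vectors. A vertex of $[0,1]^J$ lies in $Z$ exactly when two kinds of conditions hold. For each triple of variables, precisely one of the eight corresponding coordinates vanishes, which determines an assignment of that triple. For any two triples, these assignments agree on their common variables. Each condition involves at most $16$ coordinates. So the vertices outside $Z$ are precisely the vertices of a family of $O(n^6)$ faces of the cube. Let $W_n$ be the union of these faces.

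2. Let $X$ be the space of affine functions $c(u)=c_0+\sum_jc_ju_j$ on $\mathbb R^J$, with $\|c\|^2=c_0^2+n|J|\sum_jc_j^2$. Then $|c(u)|\le(1+1/n)^{1/2}\|c\|$ on the cube. Put $k=\kappa(1+1/n)^{-1/2}$, which exceeds $1$ for large $n$, and
$$C_n=\{c\in X:\ c\ge1\text{ on }[0,1]^J,\ \ c\ge k\text{ on }W_n\}.$$
The minimum of $c$ on a face is a linear function of $c$ plus the sum of $\min(0,c_j)$ over the free coordinates. With auxiliary variables $b_j\le\min(0,c_j)$, the set $C_n$ is described by $O(n^6)$ linear inequalities.

3. Suppose that $z\le1$ on $Z$ and $z\le k$ on the cube. For $c\in C_n$ the function $c-z$ is nonnegative at every vertex, hence on the cube. So $z\in\operatorname{oker}C_n$. It follows that $r(C_n)\ge(1+1/n)^{-1/2}$. Since $k\mathbf 1\in C_n$, we obtain (a) with the help of Proposition 3.2.

Conversely, let $z\in\operatorname{oker}C_n$ and $u\in Z$. The $\ell_1$-distance from $u$ agrees on the cube with some $h\in X$, and $h\ge1$ on $W_n$. Thus $c=\mathbf 1+kh\in C_n$. Evaluating $2c-z\in C_n$ at $u$ gives $z(u)\le1$.

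4. Let $F$ have distortion $\rho<k$ and a representation of size $m$. By (3) and step 3, the elements of $Q=\mathbf 1-O_F$ are nonnegative on $Z$. By Lemma 2.5 they are, as functions of the assignment, sums of squares from one space $E$ with $\dim E\le(m+1)^2$.

Take any instance with value at most $9/10$, and let $f\in X$ be the average of the coordinates of its clauses. By step 3,
$$z=k\mathbf 1-10(k-1)(\mathbf 1-f)\in\operatorname{oker}C_n.$$
Hence $Q$ contains
$$\mathbf 1-\frac z\rho=\frac{10(k-1)}\rho\,(\lambda\mathbf 1-f),\qquad\text{where }\ \lambda=1-\frac{k-\rho}{10(k-1)}<1 .$$
Theorem 6.2 now gives $(m+1)^2>n^{\alpha_0\log n/\log\log n}$, and (b) follows. □
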